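\documentclass[11pt]{article}
\usepackage{a4wide}
\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newenvironment{proof}[1][Proof]{\noindent{\it #1}. }{\hfill$\diamond$\medskip}

\DeclareMathOperator{\depth}{depth}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbf{E}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Super Deep Tilings}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence is super deep if, under every computable time bound, the time-bounded Kolmogorov complexity of its prefixes exceeds their unbounded complexity by a linear amount. We ask whether translation-invariant local rules can force so much depth. On the line they cannot. In the plane they can: we construct a finite set of Wang tiles such that, for every computable time bound, every $n\times n$ square of every tiling has depth $\Omega(n)$. No tile set forces a larger order, and the constant must depend on the time bound.

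We then prove that the phenomenon is confined to zero temperature. For any finite-range interaction on the square lattice with finitely many spin values, at any positive temperature, almost every configuration of any translation-invariant Gibbs measure has depth $o(n)$ along a subsequence of sizes, for a suitable computable time bound. The construction uses catalytic memory, and the upper bound uses a non-Shannon information inequality.
\end{abstract}

\section{Introduction}

A crystal has a short description that is quickly unpacked. A gas has only long descriptions, and they too are quickly unpacked. Bennett's depth singles out objects of a third kind, whose short descriptions all take a long time to unpack. His purpose was physical. He wanted to know which systems, governed by the same local law at every site, give rise to such objects \cite{Ben86,Ben88}.

The question becomes quantitative when depth is counted in bits. The computational depth $K^t(x)-K(x)$ is the number of bits lost by insisting that a description of $x$ be unpacked in time $t$ \cite{AFMV06}. Antunes, Matos, Souto and Vit\'anyi \cite{AMSV08} identified it as a randomness deficiency and studied its density along an infinite sequence. Their {\em super deep} sequences are those for which this density stays positive for every computable $t$. Their examples come from the halting problem. Can a local law leave a system no choice but to be super deep?

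Consider the simplest local law, a finite set of tiles with matching edges. The interior of a tiled square can be refilled from its border, so any depth that the tiles force must be present on the border. The most we can hope for in an $n\times n$ square is therefore of order $n$, and there is reason to expect less. The border consists of four segments, and a typical segment has depth $o(n)$, because a universal code learns the statistics of any stationary sequence. If we try to bring deep bits to every square on wires, each range of scales takes up a constant fraction of the area, and there are infinitely many ranges.

{\bf Results:} In Section 4 we show that linear depth can nevertheless be forced. There is a single tile set such that, for every computable $t$, every $n\times n$ square of every tiling has depth $\Omega(n)$ (Theorem~\ref{main}). Section 3 shows that the order $n$, the dependence of the constant on $t$, and the dimension two are all unavoidable. In our tilings the deep bits are not sent to the squares. The squares guess them, and the guesses are verified much later. All scales use the same memory for this, and each scale restores what it found there.

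For each fixed computable $t$, the construction also gives a sofic shift whose large $n\times n$ patterns all have $K=O(\log n)$ and $K^t\ge n/5$ (Theorem~\ref{sofic}).

Tilings are the zero-energy states of a lattice system in which each mismatch costs one unit. In Section 5 we prove that at positive temperature no translation-invariant Gibbs measure of a planar finite-range interaction with finitely many spin values gives positive probability to the super deep configurations (Theorem~\ref{heat}). We assume nothing about the number of phases, about mixing, or about computability of the measure or the interaction. The proof shows that the expected depth is $o(n)$ at most dyadic scales. We do not prove this at every scale, nor in higher dimensions.

{\bf Previous work:} Durand, Levin and Shen \cite{DLS08} constructed tiles that force Kolmogorov complexity $\Omega(n)$ in all $n\times n$ squares, and proved this optimal. Complexity does not imply depth, since random bits are shallow. Bienvenu and Porter \cite{BP24} showed that the depth of a shift-complex sequence grows at least at some computable rate. With the simulation theorem of \cite{AS13,DRS12}, this gives tile sets whose tilings are all deep. That route takes its depth from a one-dimensional subshift, so it cannot give a linear bound (Lemma~\ref{line}). Moser and Stephan \cite{MS17} proved that a sequence of depth $\eps n$, with $\eps$ independent of $t$, has high Turing degree. Our Lemma~\ref{constant} is a counterpart for tilings.

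Destombes and Romashchenko \cite{DR22} showed that superlinear time-bounded complexity is an obstacle to soficity. They used it to find non-sofic effective shifts whose patterns have logarithmic complexity. Theorem~\ref{sofic} shows that their threshold is exact even among such shifts. Sufficient conditions for soficity in terms of the information in a pattern are discussed in \cite{CGPV26}.

Several of our tools are borrowed. Computing with a memory that must be restored is the catalytic model of Buhrman {\it et al.}~\cite{BCKLS14}. Pyne, Sheffield and Wang \cite{PSW25} studied equality testing with such a memory, and the use of a sum of squares to force equality goes back to Behrend \cite{Beh46}. Lemma~\ref{matus} is a variant of an inequality of Mat\'u\v{s} \cite{Mat07} (see also \cite{KR12}), proved by the copying method of Zhang and Yeung \cite{ZY98}. The last step of Section 5 is the classical redundancy--capacity argument \cite[Chapter 13]{CT06}.

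\section{Preliminaries}

We follow \cite{LV97} for Kolmogorov complexity. Logarithms are binary, $K$ is prefix complexity, and $K^t(x)$ is the length of a shortest program that prints $x$ within $t(|x|)$ steps. A {\em time bound} is a total computable function. We take time bounds large enough for $K^t$ to be finite. Square patterns over a finite alphabet are coded as strings, row by row. The letters $H$, $I$ and $D$ denote Shannon entropy, mutual information and relative entropy.

\begin{definition}[\cite{AFMV06}]
\rm
The {\em depth} of $x$ for the time bound $t$ is $\depth^t(x)=K^t(x)-K(x)$.
\end{definition}

A {\em semimeasure} is a nonnegative function on strings with sum at most $1$. Part (i) of the next theorem is due to Levin. For part (ii) see \cite{JLL94} or \cite[Lemma 1 and Theorem 2]{BP24}.

\begin{theorem}[Coding Theorem]\label{coding}
Let $q$ be a semimeasure.

(i) If $q$ is lower semicomputable, then $K(x)\le-\log q(x)+O(1)$.

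(ii) If $q$ is computable, then $K^t(x)\le-\log q(x)+O(1)$ for some time bound $t$.
\end{theorem}

We need Bennett's slow growth law in the following form. The proof is that of \cite{BP24}, adapted to lists.

\begin{lemma}\label{slow}
Let $\Lambda$ be a computable map that assigns to each $n\times n$ pattern $x$ a set of $n^{O(1)}$ strings, each of length at least $\sqrt n$. For every time bound $t$ there is a time bound $t'$ such that
\[
\depth^t(x)\ge\depth^{t'}(y)-O(\log n)\qquad\text{for all } y\in\Lambda(x).
\]
\end{lemma}

\begin{proof}
Ignore the patterns with empty $\Lambda(x)$. Put $p(x)=2^{-K^t(x)}/|\Lambda(x)|$ and $q(y)=\sum_{x:\,y\in\Lambda(x)}p(x)$. Only patterns of side at most $|y|^2$ contribute to this sum, so $q$ is a computable semimeasure. Hence $K^{t'}(y)\le-\log q(y)+O(1)$ for some $t'$. The function
\[
x\mapsto\sum_{y\in\Lambda(x)}2^{-K(y)}\,\frac{p(x)}{q(y)}
\]
is a lower semicomputable semimeasure. Therefore $K(x)\le K(y)+K^t(x)-K^{t'}(y)+O(\log n)$ for $y\in\Lambda(x)$.
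\end{proof}

A {\em tile set} is a finite set of unit squares with coloured edges. A {\em tiling} assigns a tile to each point of $\Z^2$ so that adjacent edges match. A set of configurations in $\Sigma^{\Z^2}$ is {\em sofic} if it is the image of the set of all tilings by some tile set under a map from tiles to $\Sigma$. Soficity is preserved when we superimpose finitely many layers, impose local rules, or forget layers.

A {\em subshift} is a closed translation-invariant set of configurations. It is {\em effective} if it is defined by a computably enumerable set of forbidden patterns. A {\em substitution} replaces each letter by a $2\times2$ pattern. A configuration is {\em compatible} with a substitution if it has an infinite chain of successive preimages, up to translation. We use two known theorems.

\begin{theorem}[{\cite{Moz89}, \cite[Theorem 3]{DRS12}}]\label{mozes}
The set of configurations compatible with a substitution is sofic.
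\end{theorem}

\begin{theorem}[{\cite{AS13}, \cite[Section 8]{DRS12}}]\label{simulation}
If $Y\subseteq\Sigma^{\Z}$ is an effective subshift, then the set of configurations $(i,j)\mapsto y_i$, with $y\in Y$, is sofic.
\end{theorem}

\section{Depth of planar configurations}

For a configuration $X$ on $\Z^2$, let $X_n$ be its restriction to $\{1,\dots,n\}^2$.

\begin{definition}
\rm
A configuration $X$ is {\em super deep} if for every time bound $t$
\[
\liminf_{n\to\infty}\frac{\depth^t(X_n)}{n}>0.
\]
\end{definition}

With prefixes in place of squares, this lower limit is the dimensional depth of \cite{AMSV08}. We divide by the side rather than the area because no tile set can force more.

\begin{theorem}[{\cite{DLS08}, \cite[Theorem 3]{DR22}}]\label{area}
If a tile set tiles the plane, then there are a time bound $t_0$, a constant $C$ and a tiling all of whose $n\times n$ squares $x$ satisfy $K^{t_0}(x)\le Cn$.
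\end{theorem}

\begin{lemma}\label{constant}
For no tile set that tiles the plane is there an $\eps>0$ such that, for every time bound $t$ and all large $n$, all $n\times n$ squares of all tilings have $\depth^t\ge\eps n$.
\end{lemma}

\begin{proof}
Suppose there is such an $\eps$, which we may take rational, and let $t_0$ and $C$ be as in Theorem~\ref{area}. Assume that $t_i$ has been defined. Every large $n\times n$ pattern $x$ either occurs in no tiling or has a program of length at most $K^{t_i}(x)-\eps n$. Both events are computably enumerable. Waiting for one of them defines a time bound $t_{i+1}$ with $K^{t_{i+1}}(x)\le K^{t_i}(x)-\eps n$ for all large squares of tilings. After more than $C/\eps$ steps, some complexity is negative.
\end{proof}

\begin{lemma}\label{line}
For every finite alphabet there is a time bound $t$ such that every stationary process $Y$ satisfies $\E\,\depth^t(Y_1\dots Y_n)=o(n)$. Hence no nonempty subshift on $\Z$ forces depth $\Omega(n)$ for this $t$.
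\end{lemma}

\begin{proof}
Cut the word into pieces of length $r$ and a remainder. Describe it by $r$, the remainder, the number of pieces of each kind, and its rank among the words with these counts. One time bound suffices to decode this for all $r\le n$. For fixed $r$, the expected length is at most $(n/r)H(Y_1\dots Y_r)+O(\log n)$. On the other hand $\E\,K(Y_1\dots Y_n)\ge H(Y_1\dots Y_n)$. Divide by $n$, and let first $n$ and then $r$ tend to infinity. The last claim holds because every nonempty subshift carries a stationary measure.
\end{proof}

\section{Super deep tilings}

\begin{theorem}\label{main}
There is a tile set that tiles the plane and has the following property. For every time bound $t$ there is $\eps>0$ such that, for all large $n$, every $n\times n$ square $x$ of every tiling satisfies
\[
\depth^t(x)\ge\eps n.
\]
In particular, all its tilings are super deep.
\end{theorem}

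We first write a program that forces a machine to guess a long word over and over, although the machine has too little memory of its own to hold the word. We then make a tiling run this program at all scales at once. Finally we choose the words.

\subsection{A program that borrows its memory}

Let $h$ be a power of two. A {\em block} with parameter $h$ has a cyclic {\em data tape} of $h^3$ bits, a cyclic {\em work tape} of $h^2$ bits, and an {\em address} $u<2^h$. Its {\em label} is the $h$-bit expansion of $u$ followed by $h^2-h$ zeros. The instructions are:
\begin{itemize}
\item {\em idle}: do nothing;
\item {\em load}: overwrite the work tape with the label;
\item rotate one of the two tapes by one position;
\item apply a function $\{0,1\}^3\to\{0,1\}^3$ to the first data bit and the first two work bits;
\item {\em guess}: replace the first work bit by an arbitrary bit;
\item {\em test}: fail unless the first work bit is $0$.
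\end{itemize}
This is a finite set of instructions, independent of $h$. A {\em program} is a finite sequence of them, with no branching. A run {\em succeeds} if no test fails.

\begin{lemma}\label{program}
There is an integer $c\ge4$ such that the following holds for all large $h$. Given $L$ with $14L\le2^h$, and binary words $w_0,\dots,w_{L-1}$ of length $h^3/2$, one can compute a program consisting of an {\em opening} of $Lh^{c-1}$ instructions, $14L$ copies of a {\em round} of $h^{c-1}$ instructions, and a {\em closing} of $Lh^{c-1}$ instructions. The round depends only on $h$, and guesses occur only in rounds. For every block with address $u<L$, whatever its tapes initially contain:

(i) some run succeeds;

(ii) in every successful run, the bits guessed in each round spell $w_u$, and the data tape ends as it began.
\end{lemma}

\begin{proof}
Rotations and swaps of the first two work bits produce any permutation of the work tape in $h^{O(1)}$ instructions. So in $h^{O(1)}$ instructions, leaving everything else in place, we can read or write a given data bit, guess or test a given work bit, or set a work bit to a Boolean function of two others. Schoolbook arithmetic on $O(h)$-bit integers then takes $h^{O(1)}$ instructions and $O(h)$ work bits.

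Put $M=h^2/2$ and $N=14L$. Regard $w=w_u$ as a vector of $M$ integers of $h$ bits each, with Euclidean norm $\|w\|$. Divide the data tape into $M$ registers of $2h$ bits. Extend each register by one leading bit kept on the work tape, which is zero after {\em load}. Let $z=(z_1,\dots,z_M)$ be the vector of extended registers. The other $h^2/2$ work bits hold the address, a signed accumulator $\sigma$ of $O(h)$ bits, and $O(h)$ bits of scratch space. The program is as follows.
\begin{quote}
{\em Opening.} Load. Set $\sigma\leftarrow N\|w\|^2+2\langle w,z\rangle$.

{\em Round.} For $i=1,\dots,M$: guess an $h$-bit integer $v_i$ in the scratch space, and set $z_i\leftarrow z_i+v_i$ and $\sigma\leftarrow\sigma+v_i^2$.

{\em Closing.} Set $\sigma\leftarrow\sigma-2\langle w,z\rangle$. Test that $\sigma=0$. Set $z\leftarrow z-Nw$.
\end{quote}
The extended registers never overflow, since $z_i<2^{2h}+N2^h\le2^{2h+1}$ throughout the rounds.

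The three assignments that mention $w$ are carried out one coordinate at a time. For each $u'<L$ and each $i\le M$, the program compares the address with $u'$. It sets a scratch variable to the $i$th coordinate of $w_{u'}$ if they are equal, and to $0$ otherwise. These coordinates are constants written into the program. It then performs the update for coordinate $i$ using that variable. The value $0$ has no effect, so each block uses exactly its own word. Thus the opening and closing take $Lh^{O(1)}$ instructions and a round takes $h^{O(1)}$. Choose $c$ large enough and pad with idle instructions.

Let $v^1,\dots,v^N$ be the vectors guessed in the $N$ rounds. Between the opening and the closing, $z$ increases by $\sum_r v^r$. At the test we therefore have
\[
\sigma=N\|w\|^2+\sum_{r=1}^N\|v^r\|^2-2\Big\langle w,\sum_{r=1}^N v^r\Big\rangle=\sum_{r=1}^N\|v^r-w\|^2 .
\]
The initial contents of the registers have cancelled. The run succeeds exactly when every $v^r$ equals $w$, and in that case the last assignment restores $z$.
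\end{proof}

\subsection{Running the program at all scales}

Fix a large power of two $h_0\ge64$ and define
\[
h_{k+1}=h_k^{\,c+1},\qquad p_k=h_k^{\,c},\qquad T_k=\frac{h_{k+2}}2,\qquad L_k=\frac{T_k}{16p_k},\qquad \ell_k=\frac{L_kh_k^3}{2}.
\]
All these numbers are powers of two, bounded by a fixed power of $h_k$. We choose $h_0$ so that Lemma~\ref{program} applies to $h_k$ and $L_k$ for all $k$. Since $L_k=p_{k+1}h_k/32$, we have
\begin{equation}\label{sizes}
2p_{k+1}\le L_k\le T_k/16 .
\end{equation}

We consider sequences $W=(W_0,W_1,\dots)$ in which $W_k$ is a cyclic binary word of length $\ell_k$. A {\em factor} of a cyclic word is read consecutively and goes at most once around. Cutting $W_k$ into $L_k$ words of length $h_k^3/2$, we obtain from Lemma~\ref{program} a {\em level-$k$ program} with $T_k/h_k$ instructions.

\begin{lemma}\label{display}
There is a computable map $\Lambda_0$, assigning to each $n\times n$ pattern over $\{0,1\}^4$ at most $n^2$ strings of length between $n/4$ and $n$, with the following property. For every nonempty effectively closed class $\W$ of sequences $W$, there is a nonempty sofic shift $Z$ over $\{0,1\}^4$ such that, for every $n\times n$ pattern $x$ occurring in $Z$:

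(i) if $2p_k\le n<2p_{k+1}$, then $\Lambda_0(x)$ contains a factor of $W_k$ for some $W\in\W$;

(ii) if $\W$ consists of a single computable sequence, then $K(x)=O(\log n)$.
\end{lemma}

\begin{proof}
We first describe a {\em system}, which uses either the even or the odd $k$ as its levels. It consists of a grid, labels and tapes. Write $\nu$ for the valuation on the $2$-adic integers $\Z_2$, with $\nu(0)=\infty$.

\medskip\noindent{\it The grid.} Consider the substitution on $\{0,1\}^3$
\[
(m,a,b)\ \longmapsto\ \begin{pmatrix}(0,\,1-a,\,0)&(1,\,0,\,0)\\ (m,\,1-a,\,1-b)&(0,\,0,\,1-b)\end{pmatrix},
\]
with the origin at the lower left. The successive preimages of a compatible configuration cut the plane into nested squares of sides $2,4,8,\dots$, whose lower left corners determine a {\em phase} $(\xi,\zeta)\in\Z_2^2$. By induction on the side, the letter $(m,a,b)$ at $(i,j)$ satisfies
\[
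a\equiv\nu(i-\xi)\pmod 2\ \text{ if } i\ne\xi,\qquad b\equiv\nu(j-\zeta)\pmod 2\ \text{ if } j\ne\zeta .
\]
Moreover, if $(i,j)\ne(\xi,\zeta)$, then $m=1$ exactly when $\nu(i-\xi)=\nu(j-\zeta)$. Cells with $m=1$ are called {\em marked}. Conversely, these formulas define a compatible configuration whenever $\xi,\zeta\notin\Z$. This layer is sofic by Theorem~\ref{mozes}.

The parities $a$ and $b$ determine the phase. Indeed, if $\nu(\xi-\xi')=r<\infty$, then any integer $i$ with $\nu(i-\xi)=r+1$ has $\nu(i-\xi')=r$. So a local rule forces two layers to have the same phase by requiring their parities to agree.

\medskip\noindent{\it The labels.} Let $k$ be a level of the system. Column $i$ has {\em level} $k$ if $i-\xi\equiv h_k/2\pmod{h_k}$, and row $j$ has level $k$ if $j-\zeta\equiv h_k/2\pmod{h_k}$. In a row of level $k$, the marked cells are exactly those in columns of level $k$.

A {\em level-$k$ block} with address $u<L_k$ is an interval of $h_k^3$ columns whose first column $i$ satisfies
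\[
i-\xi\equiv h_k/2+uh_k^3\pmod{L_kh_k^3}.
\]
It contains $h_k^2$ columns of level $k$. We write the bits of its label on these columns, and put a flag on the first of them.

A {\em level-$k$ cycle} is the set of rows strictly between two consecutive rows congruent to $\zeta$ modulo $T_k$. It contains $T_k/h_k$ rows of level $k$. On these we write the level-$k$ program, from bottom to top. Rows that have no level in the system get the instruction {\em idle}.

Every row and column also carries its parity. The labels of row $\zeta$ and column $\xi$, if these are integers, are arbitrary. For $j\ne\zeta$, the label of row $j$ is computable from $j-\zeta$ and $W$. The set of all row labellings, as $(\zeta,W)$ ranges over $\Z_2\times\W$, is thus the projection of an effectively closed set along an effectively compact space. It is translation invariant, so it is an effective subshift. The same holds for columns. By Theorem~\ref{simulation} we can enforce both labellings, and we tie their phases to that of the grid.

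\medskip\noindent{\it The tapes.} Each horizontal edge carries a data bit and a work bit. An idle row copies both upwards. In any other row, unmarked cells copy their work bit, and the marked cells with a flag cut the row into blocks. The data bits of all cells of a block form its data tape. The work bits of its marked cells form its work tape. We require the tapes above the row to result from those below by the instruction of the row.

This is a local rule. For each instruction, a nondeterministic finite automaton can check the required relation while reading the block from left to right. We write its states on the vertical edges, require it to accept at each cut, and restart it there.

Finally, in a row with the instruction {\em guess}, each marked cell with a flag {\em shows} its upper work bit, which is the guessed bit. All other cells show $0$.

\medskip\noindent{\it Claim.} Fix the grid and the labels. Given arbitrary tape bits below a level-$k$ cycle, the cycle can be filled correctly. In every correct filling, each level-$k$ block performs a successful run of the level-$k$ program, and the data bits above the cycle equal those below it.

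\medskip
We prove the claim by induction on the level. At the lowest level of the system, all rows of the cycle other than those of level $k$ are idle, and the claim is Lemma~\ref{program}. At a higher level, the cycle consists of level-$(k-2)$ cycles separated by the rows congruent to $\zeta$ modulo $T_{k-2}=h_k/2$. Each separating row has level $k$ or is idle. By induction, a level-$(k-2)$ cycle can be filled whatever it receives, and it returns the data bits unchanged. It does not touch the work bits in columns of level $k$. So the level-$k$ blocks see exactly a run of their program, and Lemma~\ref{program} applies again. This proves the claim.

If $\zeta\notin\Z$, then any finite set of rows lies in one cycle. By the claim and compactness, every phase with $\xi,\zeta\notin\Z$ occurs in a correct configuration of the system.

\medskip\noindent{\it Four systems.} Superimpose two even and two odd systems. Within each pair, require the vertical phases to differ by $1/3\in\Z_2$. This is enforced by one more row labelling, namely the effective subshift of pairs of parity sequences with phases $\zeta$ and $\zeta+1/3$. Let $Z$ be the shift formed by the four shown bits. It is sofic, and it is nonempty because the vertical phases $1/3$ and $2/3$ are allowed.

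\medskip\noindent{\it Proof of (i).} Let $2p_k\le n<2p_{k+1}$, and consider the two systems that have level $k$. In each, a round occupies an interval of $p_k$ rows. The rounds cover all rows at distance more than $L_kp_k=T_k/16$ from the ends of the cycles. Modulo $T_k$, the number $1/3$ equals $(T_k+1)/3$ or $(2T_k+1)/3$. So the ends of the cycles of one system are at distance at least $(T_k-1)/3>3T_k/16$ from those of the other. By (\ref{sizes}) we have $n\le T_k/16$. Hence, in at least one of the two systems, all rows of the square are covered by rounds.

Since $n\ge2p_k$, the square contains all rows of some round of that system. Since $n\ge4h_k^3$, it contains at least $\lceil n/(2h_k^3)\rceil$ consecutive whole blocks. By the claim and Lemma~\ref{program}(ii), the bits guessed by these blocks in that round spell a factor of $W_k$, of length between $n/4$ and $n$.

To define $\Lambda_0(x)$, try both systems, all $p_k$ vertical offsets of the rounds and all $h_k^3$ horizontal offsets of the blocks. For each choice, read the shown bits at the guesses of the first whole round in the first $\lceil n/(2h_k^3)\rceil$ whole blocks. There are $2p_kh_k^3\le n^2$ choices. The positions of the guesses within a round depend only on $h_k$, so $\Lambda_0$ does not depend on $\W$. For $n<2p_0$, let $\Lambda_0(x)$ be empty.

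\medskip\noindent{\it Proof of (ii).} Let $n$ be large. Consider one system, and let $k$ be its largest level with $h_k\le n$. By the claim, the bits shown in rows of level at most $k$ are computable from $n$ and the position of the square relative to $(\xi,\zeta)$, taken modulo $L_kh_k^3$ horizontally and $T_k$ vertically. This takes $O(\log n)$ bits. Any other cell that shows $1$ is congruent to $(\xi,\zeta)$ modulo $h_{k+2}/2>n/2$. The square contains at most four such cells, and we list them.
\end{proof}

\subsection{The choice of the words}

Call a cyclic word of length $m$ {\em $t$-hard} if each of its factors $y$ satisfies
\[
K^t(y)\ge|y|-\log m-1 .
\]
Here $t$ may be any function defined on $0,\dots,m$, with $K^t(y)=\infty$ if no program is fast enough. Hard words exist. For a uniformly random word, the probability that a violating factor starts at a given position is at most $\sum_y2^{-K(y)}/(2m)\le1/(2m)$, and there are $m$ positions. The lexicographically first $t$-hard word is computable from $m$ and $t(0),\dots,t(m)$.\medskip

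\begin{proof}[Proof of Theorem~\ref{main}]
Let $\varphi_1,\varphi_2,\dots$ enumerate the partial computable functions. For $1\le e\le k$, {\em track} $e$ of $W_k$ is the cyclic word formed by the positions congruent to $2^{e-1}$ modulo $2^e$. Different tracks are disjoint. Let $\W$ consist of the sequences $W$ that satisfy the following for all $1\le e\le k$: if $\varphi_e$ is defined on $0,\dots,\ell_k$, then track $e$ of $W_k$ is the first $\varphi_e$-hard word of its length. This class is nonempty. It is effectively closed, because any violation is detected in finite time.

Take $Z$ from Lemma~\ref{display}, and take any tile set whose tilings project onto $Z$. For an $n\times n$ pattern $x$ of tiles, apply $\Lambda_0$ to its projection. Let $\Lambda(x)$ consist of all subsequences of the resulting strings that are taken along an arithmetic progression and have length at least $\sqrt n$. There are $n^{O(1)}$ of them.

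Given $t$, let $t'=\varphi_e$ be the time bound from Lemma~\ref{slow}. Let $x$ be an $n\times n$ square of a tiling, with $2p_k\le n<2p_{k+1}$. If $n$ is large, then $k\ge e$, and $\Lambda(x)$ contains a factor $y$ of track $e$ of $W_k$, for some $W\in\W$, with $|y|\ge2^{-e-2}n-1$. Since $\ell_k=n^{O(1)}$, hardness gives $K^{t'}(y)\ge|y|-O(\log n)$. On the other hand, $y$ is computable from $e$, $k$, its position and its length, so $K(y)=O(\log n)$. By Lemma~\ref{slow},
\[
\depth^t(x)\ge2^{-e-2}n-O(\log n),
\]
and we can take $\eps=2^{-e-3}$.
\end{proof}

For one fixed time bound, almost all of the apparent complexity of a sofic shift can be depth.

\begin{theorem}\label{sofic}
For every time bound $t$ there is a nonempty sofic shift on $\Z^2$ in which every large $n\times n$ pattern $x$ satisfies $K(x)=O(\log n)$ and $K^t(x)\ge n/5$.
\end{theorem}

\begin{proof}
Apply Lemma~\ref{slow} to $\Lambda_0$ and $t$ to obtain $t'$. Let $W_k$ be the first $t'$-hard word of length $\ell_k$, and let $\W=\{W\}$. Lemma~\ref{display}(ii) gives the bound on $K(x)$. As in the previous proof, Lemmas~\ref{display}(i) and~\ref{slow} give $\depth^t(x)\ge n/4-O(\log n)$.
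\end{proof}

This shift has only polynomially many $n\times n$ patterns, yet we enforced it with a dense hidden data layer. Something of the kind is necessary.

\begin{corollary}
There is a nonempty sofic shift on $\Z^2$ with $n^{O(1)}$ patterns of size $n\times n$ such that, for every tile set projecting onto it, the rows or the columns of the tilings form a subshift of positive entropy.
\end{corollary}

\begin{proof}
Use Theorem~\ref{sofic} with $t(m)\ge2^{m^2}$, and suppose both entropies are zero. Coding in pieces of a large fixed length, we can describe the border of an $n\times n$ square of a tiling by $n/10$ bits, decodable in polynomial time. Replace the interior of the square by its first correct filling, which can be found in time $2^{O(n^2)}$. The result is still a tiling, and the projection of the new square has $K^t<n/5$ for large $n$. This is a contradiction.
\end{proof}

\section{Depth at positive temperature}

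Let $\Sigma$ be a finite alphabet with at least two letters. Let $f:\Sigma^{2\times2}\to\mathbb R$ be any function, regarded as energy divided by temperature. An {\em equilibrium state} is a translation-invariant probability measure $\mu$ on $\Sigma^{\Z^2}$ that maximizes $s(\mu)-\E_\mu f$, where $s(\mu)$ is the entropy per site. By the variational principle, these are exactly the translation-invariant Gibbs measures \cite[Chapter 15]{Geo88}.

Every finite-range interaction at positive temperature takes this form once the spins are grouped into large enough squares. Such a recoding changes the depth of the corresponding squares by $O(1)$, after a change of time bound.

\begin{theorem}\label{heat}
For every $\Sigma$ there is a time bound $t$ with the following property. For every $f$, every equilibrium state $\mu$ and every $\eps>0$, there is $J$ such that for all large $m$
\[
\frac1J\sum_{j=m+1}^{m+J}\frac{\E_\mu\depth^t(X_{2^j})}{2^j}\le\eps .
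\]
Consequently $\liminf_n\depth^t(X_n)/n=0$ for $\mu$-almost every $X$.
\end{theorem}

Since depth is a randomness deficiency, its expectation is bounded by the relative entropy of $\mu$ with respect to a computable distribution. We do not know $\mu$, so we use a mixture of all laws that resemble it. The price of the mixture is the information that a square carries about the law it came from. The main task is to bound this information.

\subsection{An information inequality}

Suppose that $A$ and $B$ know the same things about $\theta$, and that they are independent given $V$. The next lemma says that $V$ must then know as much about $\theta$ as they do, and it tolerates errors in both hypotheses.

\begin{lemma}\label{matus}
For finite random variables $\theta,A,B,V$ and every integer $k\ge1$,
\[
I(\theta:AB)\le I(\theta:V)+I(A:B\mid V)+\frac{I(A:B)}k+k\delta,
\]
where $\delta=I(\theta:A\mid B)+I(\theta:B\mid A)$.
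\end{lemma}

\begin{proof}
Given $(A,B)$, draw $\theta_1,\dots,\theta_k$ from the conditional law of $\theta$, independently of each other and of $(\theta,V)$. Put $Z_j=(\theta_1,\dots,\theta_j)$. Conditional independence gives
\[
I(Z_j:A\mid BV)\le I(Z_j:AV\mid B)=I(Z_j:A\mid B)\le j\,I(\theta:A\mid B),
\]
and likewise with $A$ and $B$ exchanged. By the chain rule,
\begin{equation}\label{copy}
I(Z_j:AB\mid V)\le I(A:B\mid V)+I(Z_j:A\mid BV)+I(Z_j:B\mid AV)\le I(A:B\mid V)+j\delta .
\end{equation}
The same argument without $V$ gives $I(Z_k:AB)\le I(A:B)+k\delta$. So for some $0\le j<k$,
\[
I(\theta:AB\mid Z_j)=I(\theta_{j+1}:AB\mid Z_j)\le I(A:B)/k+\delta .
\]
Since $\theta$ and $Z_j$ are independent given $(A,B,V)$, we also have
\[
I(\theta:Z_j)\le I(\theta:V)+I(\theta:Z_j\mid V)\le I(\theta:V)+I(Z_j:AB\mid V).
\]
Insert these two bounds and (\ref{copy}) into $I(\theta:AB)\le I(\theta:Z_j)+I(\theta:AB\mid Z_j)$.
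\end{proof}

\subsection{On the information in a square about its law}

Fix $f$ and an equilibrium state $\mu$. Put $s=s(\mu)$ and $C=2\max|f|+1$. Let $s_1$ and $s_2$ be the entropy rates of a row and of a column under $\mu$.

Let $R$ be a power of two. A law $P$ on $R\times R$ patterns is {\em locally stationary} if subrectangles that are translates of each other have the same marginal. We then write $H_P(a,b)$ for the entropy of a rectangle with $a$ columns and $b$ rows. The next lemma is the only place where we use that the temperature is positive.

\begin{lemma}\label{markov}
If $P$ is locally stationary and $\E_Pf\le\E_\mu f+1/R$, then for $a,b\le R$
\[
H_P(a,b)\le H_P(1,b)+(a-1)(sb+C),
\]
and likewise with rows and columns exchanged.
\end{lemma}

\begin{proof}
Two adjacent columns of height $b$ have equal marginals, so their joint law defines a stationary Markov chain of columns. Stack independent copies of this infinite strip, and translate vertically by a uniformly random amount in $\{0,\dots,b-1\}$. The resulting measure $\mu'$ is translation invariant. Only a fraction $1/b$ of the $2\times2$ squares meet two strips, so
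\[
s(\mu')=\frac{H_P(2,b)-H_P(1,b)}b,\qquad \E_{\mu'}f\le\E_Pf+\frac{2\max|f|}b .
\]
Since $s(\mu')-\E_{\mu'}f\le s-\E_\mu f$, we get $H_P(2,b)-H_P(1,b)\le sb+C$. The chain rule finishes the proof.
\end{proof}

Let $r=r(R)$ be the largest integer with $|\Sigma|^{r^2}\le\log R$. It tends to infinity with $R$.

\begin{definition}
\rm
A locally stationary law $P$ on $R\times R$ patterns {\em resembles} $\mu$ if

(a) the probabilities of each $r\times r$ pattern under $P$ and under $\mu$ differ by at most $2R^{-2}$;

(b) $H_P(a,b)\ge H_\mu(a,b)-3$ for all powers of two $a,b\le R$, including $1$.
\end{definition}

For $k\ge1$ put $J=k2^{k^2}$. For $R\ge2^{k^2+J}$ let
\[
S=S(k,R)=\{2^{-j}R:\ k^2<j\le k^2+J\}.
\]

\begin{lemma}\label{information}
Let $\theta$ be a finite random variable, and let $X$ be a random $R\times R$ pattern whose law given each value of $\theta$ resembles $\mu$. If $R$ is large enough in terms of $k$, $f$ and $\mu$, then
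\[
\sum_{n\in S}\frac{I(\theta:X_n)}n=O(J/k),
\]
with a constant that depends only on $\Sigma$ and $f$.
\end{lemma}

\begin{proof}
We keep $k$ fixed and let $R$ tend to infinity. All error terms are uniform in $(\theta,X)$. Write $H(a,b)$ for the entropy of an $a\times b$ rectangle of $X$, write $H(a,b\mid\theta)$ for its entropy given $\theta$, and put
\[
\phi(a,b)=H(a,b)-H(a,b\mid\theta).
\]
This is the mutual information between the rectangle and $\theta$.

\medskip\noindent{\it Lines and thin rectangles.} The law of $X$ is locally stationary and satisfies (a), so Lemma~\ref{markov} applies to it for large $R$. Cutting lines into pieces of length $r$ and using (a), we get
\[
H(a,1)\le s_1a+o(R),\qquad H(1,R)\le s_2R+o(R).
\]
By (b) we have $H(1,R\mid\theta)\ge s_2R-3$. Hence
\begin{equation}\label{column}
\phi(1,R)=o(R).
\end{equation}
The increments of $H_\mu(a,b)$ in $b$ are nonincreasing, and their limit is at least $sa$. Therefore $H_\mu(a,b)\ge s_1a+(b-1)sa$. With (b) and Lemma~\ref{markov}, this gives for powers of two $a,b\le R$
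\begin{equation}\label{sandwich}
s_1a+(b-1)sa-3\le H(a,b\mid\theta)\le H(a,b)\le s_1a+(b-1)sa+Cb+o(R).
\end{equation}

\medskip\noindent{\it Dependence across a column.} Take $2a+1$ consecutive columns of full height $R$. Let $\kappa(a)$ be the mutual information between the first $a$ and the last $a$ of them, given the middle one. With $g(a)=H(a+1,R)-H(1,R)$, we have $\kappa(a)=2g(a)-g(2a)$. Lemma~\ref{markov} gives $g(1)\le sR+C$, and (b) gives
\[
g(R/2)\ge H(R/2,R)-R\log|\Sigma|\ge sR^2/2-3-R\log|\Sigma| .
\]
The following sum therefore telescopes to a bounded quantity:
\begin{equation}\label{telescope}
\sum_{a=1,2,4,\dots,R/4}\frac{\kappa(a)}{2a}=g(1)-\frac{g(R/2)}{R/2}\le C+2\log|\Sigma|+\frac6R .
\end{equation}

\medskip\noindent{\it Squares.} Let $n\in S$. By (\ref{sandwich}) we have $\phi(2^{k^2}n,n)\le Cn+o(R)$. So there is $a=2^in\le R/4$, with $0\le i<k^2$, such that
\[
\phi(2a,n)-\phi(a,n)\le Cn/k^2+o(R).
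\]
Within the first $n$ rows, let $A$ be the part of $X$ in columns $1,\dots,a$, and let $B$ be the part in columns $a+1,\dots,2a$. Let $V$ be the whole of column $a+1$. Then
\begin{align*}
I(\theta:A\mid B)=I(\theta:B\mid A)&=\phi(2a,n)-\phi(a,n)\le Cn/k^2+o(R),\\
I(A:B)&=2H(a,n)-H(2a,n)\le2Cn+o(R)&&\text{by (\ref{sandwich})},\\
I(\theta:V)&=o(R)&&\text{by (\ref{column})},\\
I(A:B\mid V)&\le\kappa(a).
\end{align*}
The square $X_n$ is contained in $A$, and $R/n$ is bounded for fixed $k$. So Lemma~\ref{matus} gives
\[
\frac{I(\theta:X_n)}n\le\frac{4C}k+\frac{\kappa(a)}n+o(1)\le\frac{4C}k+\sum_{0\le i<k^2}2^i\,\frac{\kappa(2^in)}{2^in}+o(1).
\]
Sum over the $J$ elements $n$ of $S$. By (\ref{telescope}), the terms with $\kappa$ contribute $O(2^{k^2})=O(J/k)$.
\end{proof}

\subsection{From mutual information to depth}

\begin{proof}[Proof of Theorem~\ref{heat}]
We build a computable semimeasure that depends only on $\Sigma$.

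The locally stationary laws on $R\times R$ patterns form a rational polytope that contains the uniform law. Take a fine rational net in it, and mix each point with the uniform law, giving the latter weight $R^{-4}$. In this way we compute a finite set $\mathcal N_R$ of rational locally stationary laws such that every locally stationary law is within total variation distance $R^{-3}$ of a member. Every member gives every pattern probability at least $R^{-4}|\Sigma|^{-R^2}$.

The {\em profile} of $P\in\mathcal N_R$ lists the probabilities of the $r\times r$ patterns, rounded down to multiples of $R^{-2}$. It also lists, for all powers of two $a,b\le R$, an integer within $1$ of $H_P(a,b)$, found by a fixed algorithm. Profiles divide $\mathcal N_R$ into $N_R=2^{O(\log^3R)}$ classes.

Fix $k$, $R$ and a class $\mathcal C$. Given a distribution $\pi$ on $\mathcal C$, draw a law $\theta$ from $\pi$ and then a pattern $X$ from $\theta$. Let $Q$ be the law of $X$, and put
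\[
\Psi(\pi)=\sum_{n\in S}\frac{I(\theta:X_n)}n .
\]
Write $P_n$ for the $n\times n$ marginal of a law $P$. The derivative of $\Psi$ at $\pi$, in the direction of the point mass at $P$, is $\sum_{n\in S}D(P_n\|Q_n)/n-\Psi(\pi)$. At a maximum of $\Psi$ all these derivatives are at most $0$. All laws in $\mathcal C$ are strictly positive, so by continuity some rational $\pi$ satisfies
\begin{equation}\label{minimax}
\sum_{n\in S}\frac{D(P_n\|Q_n)}n<\Psi(\pi)+1\qquad\text{for all }P\in\mathcal C .
\end{equation}
We find such a $\pi$ by search, and call the resulting law $Q^{k,R,\mathcal C}$. For an $n\times n$ pattern $x$, define
\[
q(x)=\sum_{k\ge1}\ \sum_{R:\,n\in S(k,R)}\ \sum_{\mathcal C}\frac{2^{-k}}{J\,R\,N_R}\,Q^{k,R,\mathcal C}_n(x).
\]
This is a semimeasure, since $R$ ranges over powers of two greater than $1$. It is computable, since each $k$ contributes finitely many terms with sum at most $2^{-k}$. Let $t$ be the time bound that Theorem~\ref{coding}(ii) gives for $q$.

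Now fix $f$, $\mu$ and $k$, and let $R$ be large. Choose $P\in\mathcal N_R$ within distance $R^{-3}$ of the marginal $\mu_R$. The entropies of all subrectangles under $P$ and under $\mu$ differ by $o(1)$. Hence every law in the class $\mathcal C$ of $P$ resembles $\mu$. Let $Q=Q^{k,R,\mathcal C}$. By Lemma~\ref{information}, the right side of (\ref{minimax}) is $O(J/k)$.

Since $\E_\mu K(X_n)\ge H(\mu_n)$, we have for $n\in S$
\[
\E_\mu\depth^t(X_n)\le D(\mu_n\|Q_n)+O(\log^3R)\le D(P_n\|Q_n)+O(\log^3R).
\]
The second inequality holds because $-\log Q_n=O(R^2)$ everywhere, while $\mu_n$ and $P_n$ are within distance $R^{-3}$. Therefore
\[
\frac1J\sum_{n\in S(k,R)}\frac{\E_\mu\depth^t(X_n)}n=O(1/k)
\]
for all large $R$, with a constant that depends only on $\Sigma$ and $f$. As $R$ varies, $S(k,R)$ runs through all sets of $J$ consecutive large powers of two. Taking $k$ large proves the first statement.

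It follows that $\liminf_n\E_\mu\depth^t(X_n)/n=0$. Depth is nonnegative, so Fatou's lemma gives the second statement.
\end{proof}

\begin{corollary}
There is a nearest-neighbour interaction on $\Z^2$, with finitely many spin values and nonnegative energies, that has zero-energy configurations, all of them super deep. At every positive temperature, each of its translation-invariant Gibbs measures gives probability zero to the super deep configurations.
\end{corollary}

\begin{proof}
Take the tiles of Theorem~\ref{main} as spin values, charge one unit for each mismatched edge, and apply Theorem~\ref{heat}.
\end{proof}

\end{document}
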